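# On Prescribing the Mutual Information of Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Slicing methods quantify the dependence between two random vectors by averaging or optimizing the function $(\theta,\phi)\mapsto\mathcal I(\theta^\top X;\phi^\top Y)$. Their guarantees rest on the structure of this function, so it is natural to ask which functions occur. We show that when $X$ and $Y$ have dimension at least two, every strictly positive, even, lower semicontinuous function occurs exactly, at every pair of directions. Evenness and lower semicontinuity are necessary. The law can have either a compactly supported density or a smooth bounded density. Densities that are both smooth and compactly supported reach every nonnegative even continuous function up to an arbitrarily small uniform error. We derive two limits on optimal slicing at diversity levels up to $\pi/4$. An optimal policy can fail to exist if either the density bound or the tail condition is dropped. Moreover, for 1-Lipschitz functions, the minimax error of computing the optimal value from $m$ exact slice evaluations is of order $m^{-1/(d_x+d_y-2)}$.

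## 1 Introduction

Mutual information is a basic measure of dependence, but it is hard to estimate in high dimension. Slicing replaces it with the information between one-dimensional projections. Goldfeld and Greenewald (2021) average this information over uniform directions, and Tsur et al. (2023) maximize it. Fayad and Ibrahim (2023) maximize its average over *slicing policies*, which are distributions of directions subject to a diversity constraint.

All three measures see the data only through the *profile*
$$\mathcal J_{X,Y}(\theta,\phi)=\mathcal I(\theta^\top X;\phi^\top Y).$$
Fayad and Ibrahim prove that an optimal policy exists, compare its value with uniform slicing, and bound the error of an estimator that solves the optimization exactly. One might hope to strengthen these results by using special properties of profiles. The hope is reasonable, because slices are far from free: any $d_x$ linearly independent slices of $X$ determine all the others.

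We show that, for general laws, positive profiles have no special properties. Our contributions, for $d_x,d_y\ge2$, are as follows.

- We characterize the strictly positive profiles. They are exactly the strictly positive, even, lower semicontinuous functions (Theorem 3).
- Profiles of smooth compactly supported densities are uniformly dense among nonnegative even continuous functions (Theorem 2).
- If $Y$ is instead one fair bit, then $\theta\mapsto\mathcal I(\theta^\top X;Y)$ can be any even continuous function with values in $(0,\log2)$ (Theorem 4).
- For diversity levels up to $\pi/4$, neither kind of regularity behind the existence of an optimal policy can be dropped (Corollary 1). We also find, up to absolute constants, the best error attainable from $m$ evaluations of a 1-Lipschitz profile (Corollary 2).

The main tool is an encoding of a secret that can be read from a prescribed set of directions and is hidden from the rest, up to a small average error (Theorem 1).

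## 2 Preliminaries

Let $\gamma$ be the uniform probability measure on a sphere. We write $H$ for Shannon entropy, $h$ for differential entropy, and $H_b$ for binary entropy, all in nats. Lebesgue measure on the line is $|\cdot|$, and $C_c^\infty$ denotes the smooth compactly supported functions.

Throughout, $d,d_x,d_y\ge2$ and $\mathbb T=\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$. A function on $\mathbb T$ is *even* if it is unchanged when either argument changes sign. On a sphere we use $\operatorname{dist}(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|$, and on $\mathbb T$ we use the larger of the two coordinate distances. Set $\operatorname{Cap}(r)=\{\theta:\operatorname{dist}(\theta,e_1)<r\}$.

Following Fayad and Ibrahim (2023), the *diversity* of a law $\mu$ on a sphere is $\mathbb E_{x,x'\sim\mu}\arccos|x^\top x'|$, with $x,x'$ independent. A *policy* is a law $\sigma$ on $\mathbb T$ whose marginals have diversities at least $\omega_X$ and $\omega_Y$. The optimal sliced mutual information is
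$$\mathcal{SI}^*(X;Y)=\sup_\sigma\oint\mathcal J_{X,Y}\,d\sigma .$$
Their default choice is $\omega_X=\omega_Y=\pi/4$.

The KL divergence is jointly lower semicontinuous under weak convergence (Posner, 1975). Hence mutual information is weakly lower semicontinuous, and **every profile is even and lower semicontinuous**.

## 3 Prescribing the Profile

We begin with the encoding.

**Theorem 1.** *Let $E=-E\subseteq\mathbb S^{d-1}$ be Borel, let $q\ge2$, and let $\epsilon>0$. There exist $S$ uniform on $\{1,\dots,q\}$ and $X\in\mathbb R^d$, with conditional densities given $S$ in $C_c^\infty$, such that*
$$\oint\big|\mathcal I(S;\theta^\top X)-\mathbf 1_E(\theta)\log q\big|\,d\gamma(\theta)\le\epsilon .$$

Mixing rotated copies of this encoding turns the average error into a uniform one.

**Theorem 2.** *Let $g:\mathbb T\to[0,\infty)$ be even and continuous, and let $\epsilon>0$. There is a pair $(X,Y)$ with joint density in $C_c^\infty$ such that $\|\mathcal J_{X,Y}-g\|_\infty\le\epsilon$.*

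Corrections placed at widely separated scales then remove the error. This gives our main result.

**Theorem 3.** *A function $f:\mathbb T\to(0,\infty]$ is a profile if and only if it is even and lower semicontinuous. For such an $f$, the pair $(X,Y)$ can be chosen with a joint density having either one of the following properties:*

*(a) it is compactly supported;*

*(b) it is smooth and bounded, with bounded derivatives of every order.*

**Remark 1.** Positivity cannot simply be omitted in (a). For a compactly supported law, the joint characteristic function minus the product of the marginal ones is analytic. If the profile vanishes on an open set, so does this difference, and then $X$ and $Y$ are independent.

**Remark 2.** The uniform, optimal and max-sliced measures are all 1-Lipschitz functions of the profile in the supremum norm. Suppose a non-strict inequality between continuous functions of these measures holds for all $C_c^\infty$ densities in given dimensions. By Theorem 2, it holds with any nonnegative even continuous function in place of the profile. So no property of mutual information can sharpen such a comparison.

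Theorem 3 does not bound $\mathcal I(X;Y)$. The next result shows that similar freedom is present with at most one bit of total information.

**Theorem 4.** *Let $f:\mathbb S^{d-1}\to(0,\log2)$ be even and continuous. There exist a fair bit $Y$ and a vector $X\in\mathbb R^d$ with a compactly supported density such that $\mathcal I(\theta^\top X;Y)=f(\theta)$ for every $\theta$.*

Continuity is necessary here, by Lemma 1 below.

## 4 Limits of Optimal Slicing

The existence proof of Fayad and Ibrahim (2023, Theorem 1) uses a bound on the density and control of the tails. Part (i) below is a version of their result, included for comparison. Part (ii) shows that neither assumption suffices alone.

**Corollary 1.** *Let $0\le\omega_X,\omega_Y\le\pi/4$.*

*(i) If $(X,Y)$ has a bounded density and $\mathbb E\log(1+\|X\|+\|Y\|)<\infty$, then its profile is continuous and an optimal policy exists.*

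*(ii) There is a compactly supported density for which $\mathcal{SI}^*$ is finite and no policy is optimal. There is also a smooth bounded density with these properties.*

Their Theorem 4 states a slicing error of order $m^{-1/2}$ for $m$ slices, with the optimization over policies treated as solved. If $m$ counts every slice inspected during the search, the rate is different.

**Corollary 2.** *Let $0\le\omega_X,\omega_Y\le\pi/4$ and $D=d_x+d_y-2$. Consider randomized algorithms whose only access to the law is the exact value of $\mathcal J_{X,Y}$ at $m\ge1$ adaptively chosen points. Let $\mathcal E_m$ be their minimax expected absolute error for $\mathcal{SI}^*$, over compactly supported densities with a finite 1-Lipschitz profile. Then*
$$\tfrac1{64}\,m^{-1/D}\le\mathcal E_m\le16\,m^{-1/D}.$$
*The same bounds hold with smooth bounded densities in place of compactly supported ones.*

In this model, a small constant accuracy requires exponentially many slices. The corollary does not cover algorithms that use samples in other ways.

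## 5 Related Work

**Sliced information.** Goldfeld et al. (2022) show that profiles are Lipschitz under Fisher information and covariance bounds. Tsur et al. (2023) identify the maximum of a Gaussian profile through canonical correlation analysis. Semenenko et al. (2026) and Hu et al. (2026) give specific families on which sliced measures saturate or miss dependence. To our knowledge, the set of possible profiles had not been described.

**Prescribed projections.** The closest mathematical results concern shadows of sets. Davies (1952) covers a planar set by lines without increasing its area. Talagrand (1980) prescribes the shadow lengths of a compact planar set as an upper semicontinuous function of the direction. The digital sundial theorem of Falconer (1986) prescribes the shadows themselves, up to null sets and for almost every direction. Chang et al. (2026) extend such results to nonlinear maps. For measures, Zang et al. (2026) prescribe finitely many intermediate-dimension functions of planar projections on open sets of directions.

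Shadows and dimensions do not determine information. Two projected laws with the same support may be identical or perfectly distinguishable. We therefore need an entropy bound in the hidden directions that stays fixed while the other shadows shrink.

**Borrowed ideas.** Lemma 2 is an entropy version of the Venetian blind construction from this literature. Lemma 3 is an approximate form of the Davies–Falconer covering theorem, and we prove it only to keep the paper self-contained. Random binning comes from wiretap coding and privacy amplification (Wyner, 1975; Bennett et al., 1995). The hidden-bump argument in Corollary 2 is classical (Nemirovski and Yudin, 1983). What Theorem 3 adds is that the bumps are exact profiles.

## 6 Conclusion

Among strictly positive functions, evenness and lower semicontinuity are the only constraints on a profile. Any further structure must come from assumptions on the data. Our constructions use many scales, and they do not prescribe the marginals or give useful bounds on Fisher information. We do not characterize profiles with zeros, and we do not treat the higher-dimensional slices in Appendix E of Fayad and Ibrahim (2023).

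## A Proofs & Mathematical Details

### A.1 Proof of Theorem 1

We first record a continuity property that is used throughout.

**Lemma 1.** *Let $S$ take at most $q$ values.*

1. *$H(S\mid A)$ is uniformly continuous in the law of $(S,A)$ under total variation, with a modulus depending only on $q$.*
2. *Among laws of $(S,A,B)$ with $A,B$ conditionally independent given $S$, the same holds for $\mathcal I(A;B)$.*
3. *If $X$ has a density, the law of $\theta^\top X$ is continuous in $\theta$ under total variation.*

*Proof.* Let $p(a)\in[0,\infty)^q$ be the vector of joint densities of $(S,A)$ with respect to a dominating measure. Then $H(S\mid A)=\int\Phi(p(a))$, where $\Phi(p)=\sum_sp_s\log(\|p\|_1/p_s)$. The function $\Phi$ is continuous and positively homogeneous of degree one. Uniform continuity on $\{\|p\|_1+\|p'\|_1=1\}$ gives, for each $\epsilon>0$,
$$|\Phi(p)-\Phi(p')|\le\epsilon(\|p\|_1+\|p'\|_1)+C_{\epsilon,q}\|p-p'\|_1 .$$
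Integration proves the first claim. The second follows from the chain rule identity
$$\mathcal I(A;B)=H(S)-H(S\mid A)-H(S\mid B)+H(S\mid A,B).\tag{1}$$
For the third, given $\theta_n\to\theta$, choose rotations $R_n\to\mathrm{Id}$ with $R_n\theta_n=\theta$. Then $\theta_n^\top X=\theta^\top R_nX$, and the density of $R_nX$ converges to that of $X$ in $L^1$. □

For a nonempty compact set $\Gamma\subseteq\mathbb S^{d-1}$, define the compact set
$$\Gamma^\perp=\{\theta\in\mathbb S^{d-1}:\theta^\top v=0\text{ for some }v\in\Gamma\}.$$
The key point of the next lemma is that $C$ does not depend on $\delta$.

**Lemma 2.** *Let $O\supseteq\Gamma^\perp$ be open. There is a constant $C$ with the following property. For every $\delta>0$, there is a vector $Z$ with a density, supported on a compact subset $F$ of the closed unit ball, such that*
$$|\theta^\top F|\le\delta\quad\text{for }\theta\in\Gamma^\perp,\qquad h(\theta^\top Z)\ge-C\quad\text{for }\theta\notin O .$$

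*Proof.* We give each digit of a random number its own direction, and keep the total movement of these directions bounded.

*Step 1: The directions.* By compactness, there is $\eta\in(0,1/4]$ with $|\theta^\top v|\ge4\eta$ for all $v\in\Gamma$ and $\theta\notin O$. Let $v_1,\dots,v_m\in\Gamma$ be an $(\eta/\sqrt d)$-net of $\Gamma$. Consider the $md$ segments
$$\{v_k/2+te_i:|t|\le\eta\},\qquad k\le m,\ i\le d .$$
They lie in the unit ball, and each of their points $w$ satisfies $|\theta^\top w|\ge\eta$ for $\theta\notin O$. If $\theta\in\Gamma^\perp$, then $|\theta^\top v_k|\le\eta/\sqrt d$ for some $k$, and $|\theta_i|\ge1/\sqrt d$ for some $i$. So $\theta$ is orthogonal to a point of one of the segments.

Fix an integer $n\ge3/\delta$. List $n+1$ equally spaced points along each segment, one segment after another, and call the list $w_1,\dots,w_N$. Then
$$\sum_{j<N}\|w_{j+1}-w_j\|\le3md,\qquad\min_j|\theta^\top w_j|\le1/n\quad\text{for }\theta\in\Gamma^\perp.\tag{2}$$

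*Step 2: The vector and its small shadows.* Put $b=N$. Let $D_1,\dots,D_N$ be uniform on $\{0,\dots,b-1\}$, and let $Z_{N+1}$ be uniform on the centered ball of radius $1/2$, all independent. Define
$$Z_j=(D_jw_j+Z_{j+1})/b,\qquad Z=Z_1 .$$
By backward induction, $\|Z_j\|\le1$. The vector $Z$ has a density, and its support $F$ is a finite union of balls. For every $j$,
$$Z=\sum_{i\le j}b^{-i}D_iw_i+b^{-j}Z_{j+1}.$$
Let $\theta\in\Gamma^\perp$ and choose $j$ with $|\theta^\top w_j|\le1/n$. Once $D_1,\dots,D_{j-1}$ are fixed, $\theta^\top Z$ lies in an interval of length $b^{-j}(b/n+2)$. There are $b^{j-1}$ choices of these digits, so $|\theta^\top F|\le1/n+2/b\le\delta$.

*Step 3: An entropy recursion.* Let $\theta\notin O$ and $a_j=|\theta^\top w_j|\in[\eta,1]$. The digits $D_j$ and $b-1-D_j$ have the same law. Hence, up to an additive constant, $\theta^\top Z$ has the law of $Q_1$, where
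$$Q_{N+1}=\theta^\top Z_{N+1}+\tfrac12,\qquad Q_j=(a_jD_j+Q_{j+1})/b .$$
Every $Q_j$ has a bounded density on $[0,1]$. We have $h(Q_j\mid D_j)=h(Q_{j+1})-\log b$ and $\mathcal I(D_j;Q_j)=\log b-H(D_j\mid Q_j)$. Adding these gives
$$h(Q_j)=h(Q_{j+1})-H(D_j\mid Q_j).\tag{3}$$

*Step 4: The loss at one digit.* For $j<N$, set $\Delta_j=|a_{j+1}-a_j|+1/b$. We claim that
$$H(D_j\mid Q_j)\le6\Delta_j/\eta.\tag{4}$$
Since $Q_{j+1}\in a_{j+1}D_{j+1}/b+[0,1/b]$, we have $0\le Q_{j+1}\le a_j+\Delta_j$. For the same reason, at most $2b\Delta_j/\eta+1$ values of $D_{j+1}$ allow $Q_{j+1}$ to fall in a given interval of length $\Delta_j$. Such an interval therefore has probability at most $3\Delta_j/\eta$.

Given $Q_j$, the digit $D_j$ is one of the integers $k$ with $bQ_j-a_jk\in[0,a_j+\Delta_j]$.

- If $\Delta_j\ge a_j$, there are at most $2+\Delta_j/a_j\le3\Delta_j/\eta$ such integers, and (4) follows.
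- If $\Delta_j<a_j$, there are at most two. There are two only when $Q_{j+1}\in[0,\Delta_j]\cup[a_j,a_j+\Delta_j]$. This event has probability at most $6\Delta_j/\eta$, and (4) follows again.

For $j=N$ there are at most $1+1/\eta$ candidates. By (2) and $b=N$, we have $\sum_{j<N}\Delta_j\le3md+1$. Summing (3) gives
$$h(\theta^\top Z)\ge h(Q_{N+1})-\log(1+1/\eta)-6(3md+1)/\eta .$$
The law of $Q_{N+1}$ depends only on $d$, so this bound is independent of $\delta$ and $\theta$. □

For $d\ge3$, the set $\Gamma^\perp$ is a union of great subspheres. It can nevertheless approximate any symmetric set in measure.

**Lemma 3.** *For every Borel set $E=-E\subseteq\mathbb S^{d-1}$ and every $\epsilon>0$, there is a nonempty compact $\Gamma$ with $\gamma(\Gamma^\perp\triangle E)\le\epsilon$.*

*Proof. Step 1: Localization.* We claim that for all $r,\beta\in(0,1)$ there is a compact $\Gamma_0$ with
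$$\kappa:=\gamma(\Gamma_0^\perp\cap\operatorname{Cap}(r))>0,\qquad\gamma(\Gamma_0^\perp\setminus\operatorname{Cap}(r))\le\beta\kappa.\tag{5}$$
For $d=2$, take a short arc around $e_2$.

For $d\ge3$, set $s=r/3$ and define the following subsets of $\mathbb S^{d-2}$:
$$K=\{u:|u_1|\le\cos s\},\qquad O=\{u:|u_1|<\cos(s/2)\}.$$
The largest value of $|v_1|$ over unit vectors $v\perp u$ is $\sqrt{1-u_1^2}$. Hence $K=\{v:|v_1|\ge\sin s\}^\perp$, and Lemma 2 applies in $\mathbb R^{d-1}$. Differential entropy is at most the logarithm of the measure of the support. We thus obtain a compact $F$ in the unit ball with
$$|u^\top F|\le\delta\quad(u\in K),\qquad|u^\top F|\ge e^{-C}\quad(u\notin O).$$

Let $\Gamma_0=\{(sz,1)/\|(sz,1)\|:z\in F\}$. Write $\theta=(u,t)/\sqrt{1+t^2}$ with $u\in\mathbb S^{d-2}$ and $t\in\mathbb R$. Under $\gamma$, the variable $u$ is uniform and independent of $t$, which has density $p(t)\propto(1+t^2)^{-d/2}$. Moreover,
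$$\theta\in\Gamma_0^\perp\iff t\in-s\,u^\top F,$$
and the set on the right lies in $[-s,s]$. Points of $\Gamma_0^\perp$ with $u\notin K$ are therefore within distance $2s$ of $e_1$. It follows that
$$\gamma(\Gamma_0^\perp\setminus\operatorname{Cap}(r))\le p(0)s\delta,\qquad\kappa\ge\gamma(\mathbb S^{d-2}\setminus O)\,p(1)\,s\,e^{-C}.$$
The second bound is positive and independent of $\delta$, so a small $\delta$ gives (5).

*Step 2: Covering.* By inner regularity, we may assume that $E$ is compact. Write $E^r$ for its open $r$-neighborhood, and choose $r$ with $\gamma(E^{2r}\setminus E)\le\epsilon/3$. Choose $T>0$ with $e^{-T}\le\epsilon/3$. Take $\Gamma_0$ as in (5), with $(T+1)\beta\le\epsilon/3$.

Draw $n=\lceil T/\kappa\rceil$ independent Haar rotations $R_i$. Let $\Gamma$ be the union of those $R_i\Gamma_0$ for which $R_ie_1\in E^r$. Add one arbitrary point to $\Gamma$, which changes $\Gamma^\perp$ by a null set.

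If $\theta\in E$ lies in $R_i(\Gamma_0^\perp\cap\operatorname{Cap}(r))$, then the index $i$ is automatically retained. So $\theta$ is uncovered with probability at most $(1-\kappa)^n\le\epsilon/3$. Some outcome therefore has $\gamma(E\setminus\Gamma^\perp)\le\epsilon/3$. Every outcome has
$$\gamma(\Gamma^\perp\setminus E)\le\gamma(E^{2r}\setminus E)+n\beta\kappa\le2\epsilon/3 .\qquad\square$$

We now prove the theorem. The integrand is bounded by $\log q$, so by Lemma 3 it suffices to treat $E=\Gamma^\perp$. Choose an open $O\supseteq E$ with $\gamma(O\setminus E)\log q\le\epsilon/4$, and let $C$ be given by Lemma 2. Fix a multiple $n$ of $q$ such that
$$q\,(C+\log8)/\log n\le\epsilon/4 .$$
Let $M$ be uniform on $\{1,\dots,n\}$. Let $Z$, independent of $M$, come from Lemma 2 with a value of $\delta$ chosen below. We set $X=x_M+Z$ for suitable points $x_1,\dots,x_n$ in the unit ball.

*Step 1: Reading the secret.* Draw the $x_i$ independently and uniformly from the ball. Each $\theta^\top x_i$ has density at most a constant $c_d$. We always have $\theta^\top X\in\theta^\top x_M+\theta^\top F$. For $\theta\in E$, the probability that the same inclusion holds for some other index is at most $nc_d\delta$.

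By Fubini's theorem, we can fix the $x_i$ so that the probability of failing to decode $M$, integrated over $E$, is at most $nc_d\delta$. For small $\delta$, Fano's and Jensen's inequalities give
$$\int_EH(M\mid\theta^\top X)\,d\gamma\le H_b(nc_d\delta)+nc_d\delta\log n\le\epsilon/4.\tag{6}$$

*Step 2: Hiding the secret.* Since $\theta^\top X\in[-2,2]$, for $\theta\notin O$ we have
$$\mathcal I(M;\theta^\top X)=h(\theta^\top X)-h(\theta^\top Z)\le\log4+C .$$
Let $(p_i)$ be the posterior law of $M$ given $\theta^\top X$. Fano's inequality gives $\mathbb E\max_ip_i\le(C+\log8)/\log n$.

Choose $\chi:\{1,\dots,n\}\to\{1,\dots,q\}$ uniformly among maps with fibers of equal size, and put $S=\chi(M)$. For each $\chi$, the variable $S$ is uniform, with posterior $\pi_s=\sum_ip_i\mathbf 1\{\chi(i)=s\}$. Over the choice of $\chi$, the indicators in this sum have mean $1/q$ and are negatively correlated. Hence $\operatorname{Var}\pi_s\le\max_ip_i/q$. Bounding KL divergence by $\chi^2$ divergence, we obtain
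$$\mathbb E_\chi\,\mathcal I(S;\theta^\top X)\le q\sum_s\mathbb E(\pi_s-1/q)^2\le q\,\mathbb E\max_ip_i\le\epsilon/4 .$$
Fix $\chi$ such that the integral of $\mathcal I(S;\theta^\top X)$ over the complement of $O$ is at most $\epsilon/4$.

*Step 3: Conclusion.* On $E$, the integrand in the theorem is $H(S\mid\theta^\top X)\le H(M\mid\theta^\top X)$. By (6), Step 2 and the choice of $O$, the whole integral is at most $3\epsilon/4$. Finally, replace the $q$ conditional densities by $L^1$-close densities in $C_c^\infty$. By Lemma 1, this can be done at a cost of at most $\epsilon/4$. ■

### A.2 Proof of Theorem 2

Call $(X,Y)$ *simple* if $X$ and $Y$ are conditionally independent given a finite-valued variable, with conditional densities in $C_c^\infty$. A simple pair has a joint density in $C_c^\infty$, and its profile is continuous by Lemma 1. We prove the theorem with a simple pair. The following lemma lets us mix encodings.

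**Lemma 4.** *Let $U,V$ be independent finite-valued labels. Suppose that, given $(U,V)$, the law of $A$ depends only on $U$ and the law of $B$ depends only on $V$. Then*
$$\mathcal I(A;B\mid U,V)-H(U\mid A)-H(V\mid B)\le\mathcal I(A;B)\le\mathcal I(A;B\mid U,V).$$

*Proof.* The label $U$ is independent of $(V,B)$, and $V$ is independent of $(U,A)$. The chain rule therefore gives $\mathcal I(U,A;V,B)=\mathcal I(A;B\mid U,V)$. The left side lies between $\mathcal I(A;B)$ and $\mathcal I(A;B)+H(U\mid A)+H(V\mid B)$. □

We will record labels in the magnitude of a vector. If $X$ has a bounded, compactly supported density, then
$$\sup_\theta\Pr\big[|\theta^\top X|\notin(t,1/t)\big]\to0\quad\text{as }t\downarrow0.\tag{7}$$

*Step 1: A tall, localized profile.* Choose $r$ such that $g$ varies by at most $\epsilon$ between points at distance less than $r$. Apply Theorem 1 on each of the two spheres, with the set $\operatorname{Cap}(r)$, alphabet size $q$ and error $1$. Call the resulting conditional laws $\mu_s$ and $\nu_s$.

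Let $k$ be the profile of the simple pair $(X_0,Y_0)$ with law $q^{-1}\sum_s\mu_s\otimes\nu_s$. Put $u(\theta)=\mathcal I(S;\theta^\top X_0)$ and $u'(\phi)=\mathcal I(S;\phi^\top Y_0)$. By (1) and data processing,
$$u+u'-\log q\le k\le\min(u,u').$$
Writing $P=\operatorname{Cap}(r)\times\operatorname{Cap}(r)$, we obtain
$$\oint|k-\mathbf 1_P\log q|\,d\gamma\otimes\gamma\le2 .$$
So $\Lambda=\oint k\,d\gamma\otimes\gamma$ tends to infinity with $q$, while the integral of $k$ outside $P$ is at most $2$. Fix $q$ so large that $\|g\|_\infty/\Lambda\le\min(\epsilon,1)/2$ and $H_b(\|g\|_\infty/\Lambda)\le\epsilon$.

*Step 2: Averaging rotations.* For independent Haar rotations $R,R'$, define
$$\lambda(R,R')=g(Re_1,R'e_1)/\Lambda,\qquad G(\theta,\phi)=\mathbb E\big[\lambda(R,R')\,k(R^\top\theta,R'^\top\phi)\big].$$
The point $(R^\top\theta,R'^\top\phi)$ is uniform on $\mathbb T$. When it lies in $P$, we have $|g(Re_1,R'e_1)-g(\theta,\phi)|\le\epsilon$. Hence
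$$\|G-g\|_\infty\le\epsilon+2\|g\|_\infty/\Lambda\le2\epsilon .$$

The expression inside the expectation is uniformly continuous in $(R,R',\theta,\phi)$. Partition each rotation group into finitely many small cells and pick one rotation in each. This replaces $R,R'$ by $R_U,R'_V$, for independent integer labels $U,V$ with finitely many values, and changes $G$ by at most $\epsilon$ everywhere.

*Step 3: Realizing the weights.* Given $(U,V)$, toss a coin $W$ with heads probability $\lambda=\lambda(R_U,R'_V)$. Let $S$ be uniform and independent of $(U,V,W)$. On heads put $S'=S$, and on tails let $S'$ be an independent uniform variable. Draw independent samples from $\mu_S$ and $\nu_{S'}$. Rotate them by $R_U$ and $R'_V$ to obtain $X$ and $Y$.

For fixed labels, $W$ is independent of $X$. So, conditionally on those labels,
$$\mathcal I(\theta^\top X;\phi^\top Y,W)=\mathcal I(\theta^\top X;\phi^\top Y\mid W)=\lambda\,k(R_U^\top\theta,R_V'^\top\phi).$$
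Removing $W$ lowers the left side by at most $H_b(\lambda)\le\epsilon$. Averaging over the labels gives
$$\big|\mathcal I(\theta^\top X;\phi^\top Y\mid U,V)-g(\theta,\phi)\big|\le4\epsilon.\tag{8}$$

*Step 4: Revealing the labels.* Replace $(X,Y)$ by the simple pair $(\rho^UX,\rho^VY)$, with $\rho>0$ small. This preserves (8). Both $S$ and $S'$ are uniform given the labels, so Lemma 4 applies.

Rounding $\log|\rho^U\theta^\top X|/\log\rho$ to the nearest integer recovers $U$ whenever $|\theta^\top X|\in(\rho^{1/2},\rho^{-1/2})$. The same holds for $V$. By (7) and Fano's inequality, the two entropy terms in Lemma 4 tend to zero as $\rho\to0$, uniformly in the directions. For small $\rho$, the profile is within $5\epsilon$ of $g$. Since $\epsilon$ was arbitrary, the theorem follows. ■

### A.3 Proof of Theorem 3

Necessity was noted in Section 2. Let $f>0$ be even and lower semicontinuous. For $n\ge0$, define
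$$f_n(z)=\frac n{n+1}\min\Big\{n,\ \inf_{z'}\big[f(z')+n\operatorname{dist}(z,z')\big]\Big\}.$$
These functions are even and continuous, satisfy $0\le f_n<f$, and converge pointwise to $f$.

We will choose independent simple pairs $(X_n,Y_n)$ for $n\ge1$. Let $N,N'$ be independent of these pairs and of each other, with $\Pr[N=n]=\Pr[N'=n]=2^{-n}$. The final pair is
$$X=X_N,\qquad Y=Y_{N'} .$$

*Step 1: Truncations.* Let $U_n=\mathbf 1\{N\le n\}$ and $V_n=\mathbf 1\{N'\le n\}$. Put $A_n=\theta^\top X$ if $U_n=1$, and let $A_n$ be an extra symbol $*$ otherwise. Define $B_n$ in the same way from $\phi^\top Y$ and $V_n$. Set
$$L_n(\theta,\phi)=\mathcal I(A_n;B_n).$$
This function depends only on the first $n$ pairs. It is even, it is continuous by Lemma 1, and $L_0=0$.

The labels $U_n,V_n$ satisfy the hypotheses of Lemma 4 for every $(A_j,B_j)$ and for $(\theta^\top X,\phi^\top Y)$. They are determined by $A_n$ and $B_n$, so
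$$L_n=\Pr[U_n=V_n=1]\ \mathcal I(\theta^\top X;\phi^\top Y\mid U_n=V_n=1).\tag{9}$$

*Step 2: Adding one pair.* We claim that
$$\mathcal I(A_{n+1};B_{n+1}\mid U_n,V_n)=L_n+4^{-n-1}\mathcal J_{X_{n+1},Y_{n+1}}.\tag{10}$$
The event $U_n=V_n=1$ contributes $L_n$, by (9). On each event with $U_n\ne V_n$, the observations come from disjoint sets of pairs and are independent. The event $U_n=V_n=0$ has probability $4^{-n}$. On this event each observation is, independently, either $*$ or a slice of the new pair, with equal probabilities. Their mutual information is then $\mathcal J_{X_{n+1},Y_{n+1}}/4$. This proves (10).

Now multiply the new pair by $\rho>0$, which leaves (10) unchanged. Let $\rho\to0$ or $\rho\to\infty$. If $A_{n+1}=*$, then $U_n=0$. Otherwise, by (7), comparing $|A_{n+1}|$ with $\rho^{1/2}$ recovers $U_n$ with an error probability that tends to zero uniformly in $\theta$. The same holds for $V_n$. By Lemma 4 and Fano's inequality,
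$$L_{n+1}\to L_n+4^{-n-1}\mathcal J_{X_{n+1},Y_{n+1}}\quad\text{uniformly, as }\rho\to0\text{ or }\rho\to\infty.\tag{11}$$

*Step 3: Induction.* Suppose that $L_n<f$ everywhere, and put $G_n=\max(L_n,f_n)$. The function $f-G_n$ is positive and lower semicontinuous on a compact space. So there is $\epsilon_n\in(0,2^{-n})$ with $G_n+\epsilon_n<f$ everywhere.

Apply the construction of Section A.2 to $4^{n+1}(G_n-L_n)$, and then use (11). This gives a simple pair for which $\|L_{n+1}-G_n\|_\infty\le\epsilon_n$ at all sufficiently small scales $\rho$ and at all sufficiently large ones. Consequently
$$f_n-2^{-n}\le L_{n+1}<f .$$
The induction continues, and $L_n\to f$ pointwise.

*Step 4: The limit.* Fix $(\theta,\phi)$. The pair $(A_n,B_n)$ equals $(\theta^\top X,\phi^\top Y)$ with probability tending to one. Lower semicontinuity of mutual information gives $\mathcal J_{X,Y}\le\lim L_n=f$. In the other direction, Lemma 4 and (9) give
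$$\mathcal J_{X,Y}\ge\mathcal I(\theta^\top X;\phi^\top Y\mid U_n,V_n)-2H_b(2^{-n})\ge L_n-2H_b(2^{-n}).$$
Hence $\mathcal J_{X,Y}=f$ everywhere.

*Step 5: The density.* Let $p_n$ be the density of the rescaled $n$th pair, with marginals $p_n^X$ and $p_n^Y$. Then $(X,Y)$ has density
$$\sum_n4^{-n}p_n(x,y)+\sum_{n\ne j}2^{-n-j}p_n^X(x)\,p_j^Y(y).$$
For (a), choose each scale so small that $p_n$ is supported in the unit ball. For (b), choose each scale so large that $p_n$, its marginals, and all their derivatives of order at most $n$ are bounded by $1$. Derivatives of any fixed order are then bounded uniformly in $n$. So the series and all its differentiated series converge uniformly to bounded functions. ■

### A.4 Proof of Theorem 4

*Step 1: Approximation.* Let $g:\mathbb S^{d-1}\to[0,\log2]$ be even and continuous. We first approximate $g$ uniformly by $\mathcal I(\theta^\top X;Y)$, with conditional densities of $X$ given $Y$ in $C_c^\infty$.

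Choose a neighborhood $\mathcal V$ of the identity rotation such that $|g(R^\top\theta)-g(\theta)|\le\epsilon$ for all $R\in\mathcal V$ and all $\theta$. Let $v>0$ be its Haar measure. For $t=1,\dots,m$, apply Theorem 1 with $q=2$ and error $1/m$ to the set $\{g\ge(t/m)\log2\}$. This gives encodings $X^{(t)}$ of the bit $Y$. The continuous function
$$\bar u(\theta)=\frac1m\sum_t\mathcal I(\theta^\top X^{(t)};Y)$$
satisfies $\oint|\bar u-g|\,d\gamma\le2/m$.

Let $R$ be uniform on $\mathcal V$. For every $\theta$, the law of $R^\top\theta$ has $\gamma$-density at most $1/v$. Hence
$$|\mathbb E\,\bar u(R^\top\theta)-g(\theta)|\le\epsilon+2/(mv).$$
Take $m$ large and discretize $R$ as in Section A.2. Let an integer label $U$, independent of $Y$ and of the encodings, enumerate the pair $(t,R)$ with $t$ uniform. Set $X=\rho^URX^{(t)}$. By (7) and Lemma 4 with $V$ constant, $\mathcal I(\theta^\top X;Y)\to\mathbb E\,\bar u(R^\top\theta)$ uniformly as $\rho\to0$.

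*Step 2: Exactness.* We choose numbers $1=\tau_0>\tau_1>\cdots\to0$ and encodings $X_n$ of $Y$ supported in the unit ball. Let $X=X_N$, where $N$ is independent of everything else and $\Pr[N>n]=\tau_n$. Define $A_n$ as in Section A.3, and let $L_n(\theta)=\mathcal I(A_n;Y)$. This function is continuous and depends only on the first $n$ choices. We maintain
$$0<f-L_n<\tau_n\log2,\tag{12}$$
which holds for $n=0$.

Given (12), compactness lets us choose $0<\tau_{n+1}\le\tau_n/2$ so small that
$$g=\frac{f-L_n-\frac12\tau_{n+1}\log2}{\tau_n-\tau_{n+1}}$$
takes values in $[0,\log2]$. Let $X_{n+1}$ approximate $g$ as in Step 1. By (7) and Lemma 4, with labels $\mathbf 1\{N\le n\}$ and a constant,
$$L_{n+1}\to L_n+(\tau_n-\tau_{n+1})\,\mathcal I(\theta^\top X_{n+1};Y)$$
uniformly as the scale of $X_{n+1}$ tends to zero. So $L_{n+1}$ can be made arbitrarily close to $f-\frac12\tau_{n+1}\log2$, which gives (12) for $n+1$.

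Thus $L_n\to f$. By Lemma 1, also $L_n(\theta)\to\mathcal I(\theta^\top X;Y)$. ■

### A.5 Proof of Corollary 1

If $\theta'\perp\theta$ and $\phi'\perp\phi$, both marginals of
$$\sigma=\tfrac12\delta_{(\theta,\phi)}+\tfrac12\delta_{(\theta',\phi')}\tag{13}$$
have diversity $\pi/4$. So $\sigma$ is a policy.

*Part (i).* Let $W=(X,Y)\in\mathbb R^\ell$, and let $c_k(v)\propto(1+\|v\|^2)^{-(k+1)/2}$ be the Cauchy density on $\mathbb R^k$. For an orthogonal matrix $R$, split $RW=(V,V')$ with $V\in\mathbb R^k$. Then
$$-h(V)=KL(P_V\|c_k)+\mathbb E\log c_k(V),$$
$$-h(V'\mid V)=KL(P_{V,V'}\|P_V\otimes c_{\ell-k})+\mathbb E\log c_{\ell-k}(V').$$
The expectations are finite and continuous in $R$, by dominated convergence. So both expressions are lower semicontinuous in $R$, with values in $(-\infty,\infty]$. Their sum is the constant $-h(W)$, which is finite because the density is bounded. Both are therefore finite and continuous.

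The cases $k=1,2$ show that
$$\mathcal J_{X,Y}=h(\theta^\top X)+h(\phi^\top Y)-h(\theta^\top X,\phi^\top Y)$$
is continuous. Diversity is weakly continuous, so the policies form a nonempty weakly compact set, and the supremum is attained.

*Part (ii).* Let $K=\{(\pm e_1,\pm e_1),(\pm e_2,\pm e_2)\}$, with all choices of signs. Put $f=1$ on $K$ and $f=2-\frac12\operatorname{dist}(\cdot,K)$ elsewhere. This function is positive, even and lower semicontinuous. Theorem 3 realizes it with a density of either type.

Since $f<2$ everywhere, every policy has value less than $2$. Now take the policy (13) on $(e_1,e_1)$ and $(e_2,e_2)$, and rotate it by a small nonzero angle in the first coordinate plane of each space. Its value tends to $2$ as the angle tends to zero. So $\mathcal{SI}^*=2$, and this value is not attained. ■

### A.6 Proof of Corollary 2

*Lower bound.* Put $r=\frac14(2m)^{-1/D}$. By volume comparison, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains at least $(4r)^{-(d-1)}$ points with mutual distances at least $2r$. The lift $t\mapsto(t,\sqrt{1-\|t\|^2})$ from this ball to $(\mathbb S^{d-1},\operatorname{dist})$ does not decrease distances. Taking products gives points $z_1,\dots,z_{2m}\in\mathbb T$ whose open $r$-balls are disjoint.

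By Theorem 3, the 1-Lipschitz functions
$$f_0\equiv1,\qquad f_i=1+\big(r-\operatorname{dist}(\cdot,z_i)\big)_+$$
are profiles of densities of either type. We have $\mathcal{SI}^*=1$ for $f_0$. By (13), we have $\mathcal{SI}^*\ge1+r/2$ for every $f_i$ with $i\ge1$.

Run an algorithm on $f_0$. Its queries meet at most $m$ of the $2m$ balls, so some ball $i$ is missed with probability at least $1/2$. On that event, the runs on $f_0$ and $f_i$ with the same random seed give the same output. The two expected errors therefore sum to at least $r/4$. One of them is at least $r/8\ge m^{-1/D}/64$.

*Upper bound.* For $r\le2$, a maximal $r$-separated subset of $\mathbb S^{d-1}$ has at most $2d(1+2/r)^{d-1}\le(16/r)^{d-1}$ points. This follows by packing balls of radius $r/2$ into the shell with radii $1\pm r/2$.

Take $r=16m^{-1/D}$. Then $\mathbb T$ has an $r$-net with at most $m$ points; if $r>2$, one point suffices. Query this net and extend the values by nearest neighbors. The resulting function is uniformly within $r$ of the profile, so the supremum of its integral over policies is within $r$ of $\mathcal{SI}^*$. ■

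## References

Bennett, C. H., Brassard, G., Crépeau, C., and Maurer, U. M. (1995). Generalized privacy amplification. *IEEE Transactions on Information Theory*, 41.

Chang, A., Fraser, R., McDonald, A., Meyer, M., and Taylor, K. (2026). Prescribed projections for a general class of maps and efficient covering by variable plane curves. arXiv:2609.31602.

Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. *Proceedings of the Cambridge Philosophical Society*, 48.

Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, 53.

Fayad, A. and Ibrahim, M. (2023). On slicing optimality for mutual information. *NeurIPS*.

Goldfeld, Z. and Greenewald, K. (2021). Sliced mutual information: A scalable measure of statistical dependence. *NeurIPS*.

Goldfeld, Z., Greenewald, K., Nuradha, T., and Reeves, G. (2022). k-Sliced mutual information: A quantitative study of scalability with dimension. *NeurIPS*.

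Hu, Z., et al. (2026). InfoAtlas: A foundation model for zero-shot statistical dependence estimate. arXiv:2606.00241.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Posner, E. C. (1975). Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory*, 21.

Semenenko, A., Butakov, I., Frolov, A., and Oseledets, I. (2026). Curse of slicing: Why sliced mutual information is a deceptive measure of statistical dependence. *ICLR*.

Talagrand, M. (1980). Sur la mesure de la projection d'un compact et certaines familles de cercles. *Bulletin des Sciences Mathématiques*, 104.

Tsur, D., Goldfeld, Z., and Greenewald, K. (2023). Max-sliced mutual information. *NeurIPS*.

Wyner, A. D. (1975). The wire-tap channel. *Bell System Technical Journal*, 54.

Zang, S., Zhao, Y., Zhao, Y., and Zhou, C. (2026). Sharp projection bounds for intermediate dimensions of measures. arXiv:2610.32808.
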